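# Beating the square-root rate with an overlapping Schwarz preconditioner for elliptic eigenvalue problems on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Chen proved that Riemannian Acceleration with Preconditioning (RAP) converges locally at the rate $1-C\kappa^{-1/2}$ for elliptic eigenvalue problems with Schwarz preconditioners, and they call the exponent sharp. We examine this for the two-level additive overlapping Schwarz preconditioner on the unit square or cube, with box subdomains of size $H$, uniform overlap $\delta$, exact solves and Lipschitz coefficients.

For the planar Laplacian on uniform meshes, where $\kappa\asymp H/\delta$, we prove that RAP needs at least of order $\sqrt\kappa$ steps in the worst case to halve the error. So does the conjugate gradient method supplied with the exact eigenvalue.

The same solves nevertheless allow an exponentially smaller cost. Six sweeps of subdomain solves and one coarse solve, combined with the stiffness and mass matrices, give a preconditioner with condition number $\mathcal O(\log^2(H/\delta))$. If the Schwarz preconditioner is available only as a black box, $\mathcal O(\log^{5/2}(H/\delta))$ applications per step give an eigensolver whose contraction factor depends only on the relative spectral gap. It converges from every initial vector with Rayleigh quotient below the second eigenvalue.

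## 1 Introduction

We study the cost of computing the lowest eigenpair of

$$Au_1=\lambda_1Mu_1,$$

where $A$ and $M$ are the stiffness and mass matrices of a second-order elliptic operator and $\lambda_1$ is simple. We are given a two-level overlapping Schwarz preconditioner $B$. The condition number of $B^{-1}A$ is denoted by $\kappa$, and $\mathsf{gap}=1-\lambda_1/\lambda_2$.

**Preconditioned eigensolvers.** Preconditioned inverse iteration gains a digit in $\mathcal O(\kappa/\mathsf{gap})$ steps [15, 1]. The accelerated methods RAP [17] and EPIC [18] reduce this locally to $\mathcal O(\sqrt{\kappa/\mathsf{gap}})$. This matches the preconditioned conjugate gradient (PCG) method for $(A-\lambda_1M)x=0$, which Knyazev [14] proposed as an ideal benchmark.

Shao and Chen [17] establish the accelerated rate for Schwarz preconditioners and describe the exponent $1/2$ as sharp, with reference to the conjecture and experiments of [14]. For arbitrary matrices, the case $B=M$ and the classical Chebyshev argument support this. A Schwarz preconditioner is not an arbitrary matrix, however, and we ask whether the square root is necessary for it.

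**Schwarz preconditioners with small overlap.** Dryja and Widlund [7] proved $\kappa\lesssim H/\delta$, and Brenner [5] showed that this is attained for minimal overlap. The exponent of $\kappa$ therefore matters when $\delta\ll H$. Known remedies change the method. They use other transmission conditions [9], larger coarse spaces [19], or dedicated interface preconditioners [4, 2]. To our knowledge, $\mathcal O(\sqrt{H/\delta})$ is the best previous bound on the cost per digit with the given solves, for eigenvalue problems as well as for linear systems.

**Mass matrices on an interface.** In their work on the biharmonic equation, Glowinski and Pironneau [10] showed that the $L^2$ norm of a harmonic function is an $H^{-1/2}$ norm of its trace; see [16] for polygons. The mass matrix thus induces an interface operator of order $-1$, opposite to the order of the Schur complement. Preconditioning by operators of opposite order is classical in boundary element methods [20]. Our contribution is to obtain such an operator from a short polynomial in $B^{-1}A$ and $B^{-1}M$, and to control it in the presence of cross points and a coarse space. The logarithms arise from cutoffs near cross points, as in [4].

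**Paper organization.** Section 2 fixes the setting: the unit square or cube, Lipschitz coefficients, box subdomains with uniform overlap, and exact solves. Throughout, $\Lambda=1+\ln(H/\delta)$.

Section 3 treats the planar Laplacian on uniform meshes. We prove that, for small $\delta/H$, neither RAP nor the ideal benchmark can always halve the error in $c\sqrt{H/\delta}$ steps.

In Section 4, we write $B_L^{-1}$ for the sum of the subdomain solves and show that

$$B^{-1}+\delta^{-2}GMG,\qquad G=(I-B_L^{-1}A)\bigl(I-\tfrac12B_L^{-1}A\bigr)B_L^{-1},$$

preconditions $A$ with condition number $\mathcal O(\Lambda^2)$. Section 5 gives a variant that does not separate $B_L^{-1}$ from the coarse solve. Both results also apply to linear systems.

Section 6 turns these preconditioners into eigensolvers. For the planar Laplacian, the worst-case cost of halving the eigenvalue error near $u_1$ is as follows.

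| Method | Cost |
|---|---|
| RAP or ideal PCG, preconditioned by $B$ | $\gtrsim\sqrt\kappa$ applications of $B^{-1}$ |
| Theorem 14, black box | $\lesssim\log^{5/2}\kappa$ applications of $B^{-1}$ |
| Theorem 14, separate solves | $\lesssim\log\kappa$ subdomain sweeps and coarse solves |

Standard estimates are collected in Appendix A, and three technical proofs are given in Appendix B.

**Notations.** Finite element functions are identified with their coefficient vectors. We write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the $L^2(D)$ inner product and norm, and $|\cdot|_{j,D}$ for the $H^j(D)$ seminorm. We also use

$$\|w\|_{*,D}^2=|w|_{1,D}^2+H^{-2}\|w\|_D^2 .$$

The set $D$ is omitted when it is the whole domain. The energy norm and its operator norm are $\|\cdot\|_A$, the Rayleigh quotient is $\mathsf{Rq}$, and $I_h$ is nodal interpolation. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the dimension, the ellipticity and Lipschitz bounds of the coefficients, and shape regularity.

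## 2 Two-level overlapping Schwarz preconditioners

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let

$$a(u,v)=\int_\Omega\mathsf a\nabla u\cdot\nabla v,\qquad \mathcal Lu=-\operatorname{div}(\mathsf a\nabla u).$$

The matrix function $\mathsf a$ is symmetric, Lipschitz and uniformly positive definite.

**Assumption 1.**

- The domain is divided into open cubes $Q_1,\dots,Q_N$ of side $H\le1/2$. The subdomains are $\Omega_i=(Q_i+(-\delta,\delta)^d)\cap\Omega$, with $0<\delta\le H/4$.
- The coarse mesh is a conforming simplicial subdivision of the cubes without additional vertices.
- The fine mesh is a conforming, shape-regular simplicial refinement that resolves every $\Omega_i$. Its elements have diameter at most $2h$, where $h\le\delta$.

Let $V_0\subset V_h\subset H_0^1(\Omega)$ be the coarse and fine spaces of continuous piecewise linear functions, and let $V_i=V_h\cap H_0^1(\Omega_i)$. Denote the $a$-orthogonal projection onto $V_i$ by $P_i$. The additive Schwarz preconditioner with exact solves is defined by

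$$B_L^{-1}A=P_L:=\sum_{i=1}^NP_i,\qquad B^{-1}A=P:=P_0+P_L .$$

We call one application of $B_L^{-1}$ a *sweep*. Put $N_0=2^d+1$. Coloring, the Friedrichs inequality and Aubin–Nitsche duality give the standard bounds [21, 6]

$$0\le P_L\le P\le N_0I,\qquad \|P_Lv\|+\|v-P_0v\|\lesssim H\|v\|_A. \tag{1}$$

We use three geometric objects.

- The *core* $C_i=\Omega_i\setminus\bigcup_{j\ne i}\overline{\Omega_j}$ is a box with sides between $H/2$ and $H$. Let $V_C\subset V_h$ consist of the functions that vanish outside the cores, and let $P_C$ be the $a$-orthogonal projection onto $V_C$. Since $P_L$ is the identity on $V_C$, we have $P_CP_L=P_C$.
- The *junction* $J$ is the set of points that lie in at least three subdomains. It contains $\Omega_i\cap\Omega_j$ whenever $i\ne j$ and the cubes $Q_i,Q_j$ have no common face.
- The *skeleton* is $\Gamma=\bigcup_i\partial Q_i$.

All coarse vertices lie on $\Gamma$. Hence every continuous function $\phi$ that is piecewise linear on the coarse mesh satisfies

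$$\|\phi\|_{Q_i}^2\asymp H\|\phi\|_{\partial Q_i}^2. \tag{2}$$

**Example 2 (Model problem).** Let $d=2$ and $\mathsf a=I$. The two meshes consist of squares of side $H$ and $h$, cut by parallel diagonals, and $H$ and $\delta$ are multiples of $h$. This is the test problem of [17], except that the overlap may now be small.

## 3 A lower bound for RAP

In this section we consider Example 2 with $\delta/H$ below a sufficiently small absolute constant. Let

$$S=A-\lambda_1M,\qquad W=B^{-1}S,\qquad \|x\|_S^2=x^{\mathsf T}Sx .$$

### 3.1 Distribution of the spectrum

A large condition number alone does not imply slow convergence. We need the following stronger statement.

**Lemma 3.** *Every $t\in[0,1/2]$ lies within $C\delta/H$ of an eigenvalue of $P$, and within $C\delta/H$ of a positive eigenvalue of $W$.*

*Proof.* See Appendix B.1. ∎

Since $\|P\|_A\ge1$, this lemma and [7] give $\kappa\asymp H/\delta$.

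**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For $m=\lfloor c\sqrt{H/\delta}\rfloor$, some vector $e$ that is $B$-orthogonal to $u_1$ satisfies*

$$\|p(W)e\|_S^2>\tfrac12\|e\|_S^2 \tag{3}$$

*for all polynomials $p$ of degree at most $m$ with $p(0)=1$.*

*Proof.* We combine the arguments of Ehlich–Zeller [8] and Greenbaum [11]. Let $t_1,\dots,t_n$ be the distinct positive eigenvalues of $W$, and let $t_*\in[1/4,1/2]$ be one of them. Put $\mu=\max_{[0,t_*]}|p|\ge1$.

Markov's inequality gives $|p'|\le8m^2\mu$ on $[0,t_*]$. By Lemma 3, each point of this interval is within $C\delta/H$ of an eigenvalue in the interval. Thus

$$\mu\le\max_j|p(t_j)|+8Cm^2\mu\,\delta/H .$$

For small $c$ it follows that $\max_j|p(t_j)|\ge3/4$.

By the minimax theorem, there are weights $\omega_j^0\ge0$ with sum one such that $\sum_j\omega_j^0p(t_j)^2\ge9/16$ for every admissible $p$. Let $e_j$ be an $S$-unit eigenvector for $t_j$. Then $e=\sum_j\sqrt{\omega_j}\,e_j$ satisfies (3) whenever

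$$\omega_j>\omega_j^0\ \text{ for all }j,\qquad \sum_j\omega_j<9/8. \tag{4}$$

∎

In particular, PCG for $Sx=0$, started at $u_1+e$, does not halve $\|x\|_S^2$ in $m$ steps.

### 3.2 Consequence for RAP

On the unit sphere of the $B$-inner product, RAP [17] starts from $v_0=x_0$ and computes

$$\begin{aligned}
y_j&=\exp_{x_j}(\alpha_1\log_{x_j}v_j),\qquad g_j=B^{-1}\nabla\mathsf{Rq}(y_j),\\
v_{j+1}&=\exp_{y_j}(\alpha_2\log_{y_j}v_j-\alpha_3g_j),\\
x_{j+1}&=\text{a unit minimizer of }\mathsf{Rq}\text{ on }\operatorname{span}\{x_j,y_j,g_j\}.
\end{aligned}$$

Here $\alpha_1\in(0,1)$, $\alpha_2$ and $\alpha_3$ are fixed parameters. We choose the sign of $x_{j+1}$ that is closer to $y_j$.

**Corollary 5.** *Let $m$ be as in Theorem 4. For every choice of the parameters, there are initial vectors arbitrarily close to the normalized eigenvector $u_1$ such that*

$$\mathsf{Rq}(x_m)-\lambda_1>\tfrac12\bigl(\mathsf{Rq}(x_0)-\lambda_1\bigr).$$

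*Proof.* See Appendix B.2. ∎

## 4 Preconditioning with the mass matrix

From now on only Assumption 1 is required. The methods of Section 3 use, to first order, only the single operator $W$. We shall use $B^{-1}M$ separately.

The following picture motivates the construction and is not used in the proofs. Consider the Laplacian on two overlapping half-planes. The slow mode of tangential frequency $k\ll1/\delta$ has Schwarz eigenvalue about $2k\delta$, and the ratio of its $L^2$ norm to its energy norm is of order $1/k$. The product of these numbers is of order $\delta$, independently of $k$. The other modes have eigenvalues near $1$ and $2$ and must be filtered out.

Accordingly, put

$$q(t)=(1-t)(1-t/2),\qquad g(t)=tq(t),\qquad G=q(P_L)B_L^{-1},$$

and define

$$\widehat B^{-1}=B^{-1}+\delta^{-2}GMG .$$

One application takes six sweeps, since the first sweep is shared by the two terms. It also takes one coarse solve, four products with $A$ and one product with $M$. The matrix $G$ is symmetric and $GA=g(P_L)$, so

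$$a(\widehat B^{-1}Av,v)=a(Pv,v)+\delta^{-2}\|g(P_L)v\|^2. \tag{5}$$

### 4.1 Analysis for the largest eigenvalue

**Lemma 6.** *For each $i$, let $D_i$ be either $\Omega_i$ or $Q_i$, and let $z_i\in H^2(D_i)\cap H_0^1(D_i)$ be extended by zero. Then*

$$\Bigl\|q(P_L)\sum_iI_hz_i\Bigr\|_A^2\lesssim\delta^2\sum_i|z_i|_{2,D_i}^2 .$$

*Proof.* The supports of the functions $q(P_L)I_hz_i$ have bounded overlap, so it suffices to treat one $z=z_i$. Write $z_h=I_hz\in V_i$ and normalize $|z|_{2,D_i}=1$. Since $P_iz_h=z_h$,

$$2q(P_L)z_h=\sum_{j\ne i}(P_L-2I)P_jz_h .$$

At most $3^d$ terms are nonzero. We show that each is $\mathcal O(\delta)$.

The set $J\cap D_i$ is a union of at most twelve boxes. Each has width at most $2\delta$ in two coordinate directions, and has a face on $\partial D_i$ normal to each of these directions. Every first partial derivative of $z$ is tangential to one of the two faces, and so vanishes on it. The Friedrichs inequality gives $|z|_{1,J}\lesssim\delta$. By (A1),

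$$|z_h|_{1,J}\lesssim\delta. \tag{6}$$

If $Q_i$ and $Q_j$ have no common face, it follows that $\|P_jz_h\|_A\lesssim\delta$.

Suppose now that they have a common face. Choose coordinates $(s,x')$ in which that face lies in $\{s=0\}$ and $Q_i\subset\{s<0\}$. The boxes $\Omega_i$ and $\Omega_j$ have the same cross-section. The box $\Omega_j$ begins at $s=-\delta$, and $D_i$ ends at $s=\tau\in\{0,\delta\}$.

Let $\chi_H(s)$ be a smooth cutoff at scale $H$ that vanishes for $s\le-H/2$ and equals one for $s\ge-H/4$. Define

$$e(s,x')=\chi_H(s)\bigl(z(s,x')-z(s+\delta+\tau,x')\bigr)\qquad(s\le-\delta),$$

and extend $e$ evenly across $s=-\delta$. Then $e$ is continuous, vanishes outside $\Omega_i\cup\Omega_j$, and equals $z$ on $\partial\Omega_j$.

By (A3) and the bound for difference quotients, $|e|_1\lesssim\delta$. The elementwise $H^2$ seminorm of $e$ is $\mathcal O(1)$. Hence $e_h=I_he$ satisfies $\|e_h\|_A\lesssim\delta$.

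Let $\psi\in V_j$ be the restriction of $z_h-e_h$ to $\Omega_j$. Then

$$P_jz_h=\psi+P_je_h .$$

The function $\psi+e_h$ equals $z_h$ in $\Omega_j$ and $e_h$ elsewhere, so it belongs to $V_i$. Therefore

$$(P_L-2I)\psi=(I-P_i)e_h+\sum_{k\notin\{0,i,j\}}P_k\psi .$$

The last sum has at most $3^d$ nonzero terms. Since $\Omega_i\cap\Omega_j\cap\Omega_k\subset J$, each satisfies $\|P_k\psi\|_A\lesssim|z_h|_{1,J}+|e_h|_1\lesssim\delta$ by (6). ∎

**Proposition 7.** *For all $v\in V_h$, we have $\|g(P_L)v\|\lesssim\delta\|v\|_A$.*

*Proof.* Let $f\in V_h$, and let $z_i\in H_0^1(\Omega_i)$ solve $\mathcal Lz_i=f$. By (A2), $|z_i|_{2,\Omega_i}\lesssim\|f\|_{\Omega_i}$.

The function $P_iA^{-1}Mf$ is the Galerkin approximation of $z_i$ in $V_i$. It therefore differs from $I_hz_i$ by $\mathcal O(h\|f\|_{\Omega_i})$ in the energy norm. Lemma 6, bounded overlap and $h\le\delta$ now give

$$\|g(P_L)A^{-1}Mf\|_A\lesssim\delta\|f\|.$$

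The claim follows from $\langle g(P_L)v,f\rangle=a\bigl(v,g(P_L)A^{-1}Mf\bigr)$. ∎

### 4.2 Analysis for the smallest eigenvalue

Let $F$ range over the faces of the cores that are not contained in $\partial\Omega$. Let $n$ be the outer normal and $\theta_F$ the cutoff of Definition 18. We introduce the symmetric positive semidefinite form

$$\beta(y,w)=\frac12\sum_F\int_F(n\cdot\mathsf an)\,\theta_F\,y\,w .$$

The first lemma expresses the energy inner product through this form.

**Lemma 8.** *For all $u,w\in V_h$,*

$$\bigl|a(u,w)-\delta^{-1}\beta(P_Lu,w)\bigr|\lesssim\Lambda^{1/2}\,a(P_Lu,u)^{1/2}\,\|w\|_* .$$

*Proof.* Let $\{\rho_i\}$ be the tensor-product partition of unity whose one-dimensional factors are linear across each overlap and constant elsewhere. Thus $\rho_i=1$ on $C_i$ and $\rho_i=0$ in $\Omega\setminus\Omega_i$. With $y_i=P_iu$,

$$a(u,w)=\sum_{i=1}^Na\bigl(y_i,I_h(\rho_iw)\bigr).$$

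Call a term *negligible* if it is $\mathcal O(\Lambda^{1/2}\|y_i\|_A\|w\|_{*,\Omega_i})$. By the Cauchy–Schwarz inequality, such terms sum to the asserted bound.

On each element, $|\nabla\rho_i|\lesssim\delta^{-1}$ and $|\nabla^2\rho_i|\lesssim\delta^{-2}\mathbf 1_J$. Hence (A1) and Lemma 17 give

$$|\rho_iw-I_h(\rho_iw)|_1\lesssim|w|_{1,\Omega_i}+\delta^{-1}\|w\|_{J\cap\Omega_i}\lesssim\Lambda^{1/2}\|w\|_{*,\Omega_i}.$$

So we may drop $I_h$. The term $\int\rho_i\,\mathsf a\nabla y_i\cdot\nabla w$ is negligible. By Lemma 17, so is $\int_Jw\,\mathsf a\nabla y_i\cdot\nabla\rho_i$.

Outside $J$, the gradient of $\rho_i$ is supported in the slabs $\Sigma_F=F+(0,2\delta)n$ over the faces of $C_i$. There it equals $-n/(2\delta)$. Extend $\theta_F|_F$ to $\Sigma_F$ as a constant in the direction $n$. It differs from one only within distance $3\delta$ of $\partial F$, so inserting it causes a negligible error by Lemma 17.

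Now $\theta_F$ vanishes on the lateral boundary of $\Sigma_F$, and $y_i$ vanishes on $F+2\delta n$. Integration by parts gives

$$-\frac1{2\delta}\int_{\Sigma_F}\theta_Fw\,(\mathsf an)\cdot\nabla y_i=\frac1{2\delta}\int_F(n\cdot\mathsf an)\theta_Fwy_i+\frac1{2\delta}\int_{\Sigma_F}y_i\operatorname{div}(\theta_Fw\,\mathsf an).$$

The last term is negligible by $\|y_i\|_{\Sigma_F}\le2\delta|y_i|_1$ and Lemma 17. Finally, $y_i=P_Lu$ on $F$. ∎

The second lemma is a discrete form of the Glowinski–Pironneau estimate.

**Lemma 9.** *For all $y,w\in V_h$,*

$$|\beta(y,w)|\lesssim\Lambda\bigl(\|y\|+\delta\|y\|_A+H\|P_Cy\|_A\bigr)\|w\|_* .$$

*Proof.* Let $F$ be a face of $C_i$, and use the notation of Definition 18. Apply an $H^1$ extension and the inverse trace theorem on a half-space, and rescale. This gives $\xi\in H^2(C_i)$ with

$$\xi=0,\quad\partial_s\xi=w\quad\text{on }F,\qquad\|\nabla\xi\|_{*,C_i}\lesssim\|w\|_{*,C_i}.$$

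By (A5),

$$|\theta_F\xi|_{2,C_i}\lesssim|\xi|_{2,C_i}+\sum_l\bigl(\|r_l^{-1}\nabla\xi\|_{Z_l}+\|r_l^{-2}\xi\|_{Z_l}\bigr).$$

For the face opposite to $F$ we have $r_l\asymp H$. The corresponding terms are $\mathcal O(\|\nabla\xi\|_{*,C_i})$ by the Friedrichs inequality.

For an adjacent face, $s_l$ is constant on each line normal to $F$. That line meets $Z_l$ only where $0<s<s_l$, and $r_l\asymp\delta+s_l$ on this segment. The one-dimensional Friedrichs inequality gives $\|r_l^{-2}\xi\|_{Z_l}\lesssim\|r_l^{-1}\nabla\xi\|_{C_i}$. Lemma 17, applied to $\nabla\xi$, now yields

$$|\theta_F\xi|_{2,C_i}\lesssim\Lambda\|w\|_{*,C_i}.$$

Let $\zeta$ be the sum of all these functions $\theta_F\xi$, extended by zero. It belongs to $H^2\cap H_0^1$ on each core. Its gradient is $-\theta_Fwn$ on $F$, and $y=0$ on $\partial\Omega$. Since $I_h\zeta\in V_C$, Green's formula gives

$$2\beta(y,w)=\sum_i\langle y,\mathcal L\zeta\rangle_{C_i}-a(y,\zeta-I_h\zeta)-a(P_Cy,I_h\zeta).$$

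By (A1) and (A3), the three terms are bounded by $C\Lambda\|w\|_*$ times $\|y\|$, $h\|y\|_A$ and $H\|P_Cy\|_A$, respectively. ∎

**Theorem 10.** *Under Assumption 1, the eigenvalues of $\widehat B^{-1}A$ lie in $[c\Lambda^{-2},C]$.*

*Proof.* The upper bound follows from (1), (5) and Proposition 7.

For the lower bound, fix $v\in V_h$ and put

$$E=a(Pv,v)^{1/2},\qquad u=q(P_L)v,\qquad y=P_Lu,\qquad w=v-P_0v .$$

By (1), $\|w\|_*\lesssim\|v\|_A$. Since $q(0)=1$, each of $\|P_0v\|_A$, $\|v-u\|_A$, $\|y\|_A$ and $a(P_Lu,u)^{1/2}$ is $\mathcal O(E)$. Moreover $P_Cy=g(1)P_Cv=0$. Lemmas 8 and 9 therefore give

$$\|v\|_A^2=a(v,P_0v)+a(v-u,w)+a(u,w)\lesssim\Lambda\bigl(E+\delta^{-1}\|y\|\bigr)\|v\|_A .$$

Since $y=g(P_L)v$, the result follows from (5). ∎

## 5 The Schwarz preconditioner as a black box

We now allow only products with $A$, $M$ and $B^{-1}$. The numbers $H$ and $\delta$ are known. The coarse solve moves the eigenvalues $1$ and $2$ of $P_L$, so we replace $q$ by a filter of logarithmic degree. Put

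$$\epsilon=\Lambda^{1/2}\delta/H .$$

### 5.1 Interaction with the coarse space

**Lemma 11.** *For all $v\in V_h$,*

$$\|P_0g(P_L)v\|_A\lesssim\epsilon\|v\|_A,\qquad\|P_0g(P_L)v\|\lesssim H\epsilon\|v\|_A .$$

*Proof.* See Appendix B.3. ∎

Let $\Pi$ be the spectral projection of $P_L$ for $[0,1/2]$. Split $P=P_-+P_+$, where

$$P_-=P_L\Pi,\qquad P_+=P_0+P_L(I-\Pi).$$

Since $q\ge3/8$ on $[0,1/2]$, we can write $P_-v=g(P_L)v'$ with $\|v'\|_A\le\frac83\|v\|_A$. Proposition 7 and Lemma 11 give

$$\|P_-P_0\|_A=\|P_0P_-\|_A\lesssim\epsilon,\qquad\|P_-v\|+\|P_0P_-v\|\lesssim H\epsilon\|v\|_A. \tag{7}$$

Let $Y$ be the range of $I-\Pi$ and let $U=V_0+Y$. Denote the $a$-orthogonal projection onto $U$ by $P_U$, and put $X=I-P/N_0$.

**Lemma 12.** *There are constants $\eta_0,C_1>0$ such that $\|P_UX^k\|_A\lesssim\epsilon$ whenever $\delta/H\le\eta_0$ and $k\ge C_1\Lambda$.*

*Proof.* We first bound the angle between $V_0$ and $Y$. Any $x\in Y$ equals $\sum_{i\ge1}P_i\tilde x$ for some $\tilde x$ with $\|\tilde x\|_A\le2\|x\|_A$. The set $\Gamma\cap\Omega_i$ consists of at most $2d$ cross-sections, each at distance $\delta$ from a face of $\Omega_i$. Since $P_i\tilde x$ vanishes on that face, $\|P_i\tilde x\|_\Gamma^2\lesssim\delta\|P_i\tilde x\|_A^2$. Hence $\|x\|_\Gamma^2\lesssim\delta\|x\|_A^2$.

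Let $\phi\in V_0$ and $z=\phi+x$, and let $\bar z_i$ be the mean of $z$ on $Q_i$. The inverse inequality, (2), (A4) and the Poincaré inequality give

$$|\phi|_{1,Q_i}^2\lesssim H^{-1}\|\phi-\bar z_i\|_{\partial Q_i}^2\lesssim|z|_{1,Q_i}^2+H^{-1}\|x\|_{\partial Q_i}^2 .$$

Summing, we obtain $\|\phi\|_A^2\lesssim\|z\|_A^2+(\delta/H)\|x\|_A^2$. For small $\eta_0$ this implies

$$\|\phi\|_A+\|x\|_A\lesssim\|z\|_A .$$

This has two consequences. First, $P_-z=P_-\phi$, so (7) gives $\|P_UP_-\|_A=\|P_-P_U\|_A\lesssim\epsilon$. Second,

$$\|z\|_A^2=a(P_0z,\phi)+a((I-\Pi)z,x)\lesssim a(P_+z,z)^{1/2}\|z\|_A .$$

Thus $cI\le P_+\le N_0I$ on $U$.

The self-adjoint operator $P_+$ has range in $U$, so

$$P_UX=(I-P_+/N_0)P_U-P_UP_-/N_0 .$$

As $\|X\|_A\le1$, it follows that

$$\|P_UX^{j+1}\|_A\le(1-c/N_0)\|P_UX^j\|_A+C\epsilon .$$

Therefore $\|P_UX^k\|_A\lesssim(1-c/N_0)^k+\epsilon$. For large $C_1$ the first term is at most $e^{-\Lambda}\le\epsilon$. ∎

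### 5.2 Analysis for the condition number

Let $k=\lceil C_1\Lambda\rceil$ and define

$$\widetilde G=(I-P)X^kB^{-1},\qquad\widetilde B^{-1}=B^{-1}+\frac1{\Lambda\delta^2}\,\widetilde GM\widetilde G .$$

One application takes $\mathcal O(\Lambda)$ products with $A$ and $B^{-1}$, and one product with $M$.

**Theorem 13.** *Under Assumption 1 with $\delta/H$ sufficiently small, the eigenvalues of $\widetilde B^{-1}A$ lie in $[c\Lambda^{-3},C]$.*

*Proof.* Fix $v\in V_h$ and put

$$E=a(Pv,v)^{1/2},\qquad z=X^kv,\qquad u=(I-P)z,\qquad y=Pu .$$

Then $a(\widetilde B^{-1}Av,v)=E^2+\|y\|^2/(\Lambda\delta^2)$.

*Upper bound.* We have

$$y=(I-P)P_+z+P_-(I-P_L)z-P_0P_-z .$$

By (1) and Lemma 12, the first term has $L^2$ norm $\lesssim H\|P_Uz\|_A\lesssim H\epsilon\|v\|_A$. By (7), the other two terms obey the same bound. Since $H^2\epsilon^2=\Lambda\delta^2$, the upper bound follows.

*Lower bound.* We first show that $\beta$ is coercive on $V_0$. For a face $F$ of $C_i$, let $F^\circ$ be the part on which $\theta_F=1$. Its translate by $\delta n$ covers the corresponding face of $Q_i$, except for a fraction $\mathcal O(\delta/H)$.

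A function $\psi\in V_0$ vanishes on $\partial\Omega$ and satisfies $|\psi|+H|\nabla\psi|\lesssim H^{-d/2}\|\psi\|_{Q_i}$ on $Q_i$. Hence

$$\sum_{F\subset\partial C_i}\|\psi\|_{F^\circ}^2\ge\|\psi\|_{\partial Q_i}^2-C\delta H^{-2}\|\psi\|_{Q_i}^2 .$$

By (2), $\beta(\psi,\psi)\gtrsim H^{-1}\|\psi\|^2$ when $\delta/H$ is small.

Let $\phi$ be the $\beta$-orthogonal projection of $v$ onto $V_0$, and let $w=v-\phi$. Then $\phi-P_0v$ is the $\beta$-orthogonal projection of $v-P_0v$. By (A4) and (1),

$$H^{-1}\|\phi-P_0v\|^2\lesssim\beta(v-P_0v,v-P_0v)\lesssim H\|v\|_A^2 .$$

The inverse inequality gives $\|\phi\|_A+\|w\|_*\lesssim\|v\|_A$.

The choice of $w$ ensures that $\beta(P_Lu,w)=\beta(y-P_0u,w)=\beta(y,w)$. Since $V_C\subset Y\subset U$, Lemma 12 gives

$$H\|P_Cy\|_A\le H\|P_UX^k\|_A\|(I-P)Pv\|_A\lesssim\delta\Lambda^{1/2}E .$$

Also $\|y\|_A+a(P_Lu,u)^{1/2}\lesssim E$. Finally, $|1-(1-t)(1-t/N_0)^k|\lesssim\sqrt{kt}$ on $[0,N_0]$, so $\|v-u\|_A\lesssim\Lambda^{1/2}E$. Lemmas 8 and 9 now yield

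$$\|v\|_A^2=a(P_0v,\phi)+a(v-u,w)+a(u,w)\lesssim\bigl(\Lambda^{3/2}E+\Lambda\delta^{-1}\|y\|\bigr)\|v\|_A .$$

Thus $\|v\|_A^2\lesssim\Lambda^3a(\widetilde B^{-1}Av,v)$. ∎

## 6 Eigensolvers with polylogarithmic cost

We use the following theorem of Knyazev and Neymeyr [15]. Let $T$ be symmetric with $\|I-TA\|_A\le\gamma<1$, and let

$$x_{j+1}=x_j-T\bigl(Ax_j-\mathsf{Rq}(x_j)Mx_j\bigr),\qquad\Delta_j=\frac{\mathsf{Rq}(x_j)-\lambda_1}{\lambda_2-\mathsf{Rq}(x_j)}. \tag{8}$$

If $\mathsf{Rq}(x_0)<\lambda_2$, then the Rayleigh quotients do not increase, and $\Delta_{j+1}\le(1-(1-\gamma)\mathsf{gap})^2\Delta_j$.

**Theorem 14.** *Under Assumption 1, the matrix $T$ can be chosen so that, for every $x_0$ with $\mathsf{Rq}(x_0)<\lambda_2$, the iteration (8) satisfies*

$$\Delta_m\le(1-\mathsf{gap}/2)^{2m}\Delta_0 .$$

*This is possible at either of the following costs per step:*

1. *$\mathcal O(\Lambda)$ sweeps, coarse solves and products with $A$ and $M$;*
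2. *$\mathcal O(\Lambda^{5/2})$ products with $A$, $M$ and $B^{-1}$.*

*Proof.* Let $T$ be the result of Chebyshev iteration for $A$, preconditioned by $\widehat B$, on the interval of Theorem 10. This matrix is symmetric, and $\mathcal O(\Lambda)$ Chebyshev steps give $\|I-TA\|_A\le1/2$. This proves the first case.

For the second case, use $\widetilde B$ and Theorem 13. This takes $\mathcal O(\Lambda^{3/2})$ Chebyshev steps, each of cost $\mathcal O(\Lambda)$. If $\delta/H$ is not small enough for that theorem, then $\kappa\lesssim1$ by [7], and we use $B$ itself. ∎

In Example 2 with small $\delta/H$, the gap is bounded below (see Appendix B.1), which gives the table in Section 1. In the second case, the iterates are noncommutative polynomials in $B^{-1}A$ and $B^{-1}M$ applied to $x_0$. They therefore lie in the generalized Krylov spaces of [14], as do the iterates of RAP.

The new preconditioner can also be used within RAP.

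**Corollary 15.** *Under Assumption 1, RAP with the preconditioner $\widehat B$ and suitable parameters satisfies*

$$\mathsf{Rq}(x_m)-\lambda_1\le2\bigl(1-c\sqrt{\mathsf{gap}}/\Lambda\bigr)^m\bigl(\mathsf{Rq}(x_0)-\lambda_1\bigr)$$

*for all $x_0$ in a neighborhood of the normalized eigenvector $u_1$. The neighborhood may depend on the problem.*

*Proof.* Let $[\nu_-,\nu_+]$ be the interval of Theorem 10. On the $\widehat B$-sphere, the Hessian of $\mathsf{Rq}$ at $u_1$ is a positive multiple of the form $S=A-\lambda_1M$. If $v$ is $\widehat B$-orthogonal to $u_1$, then

$$\nu_+\|v\|_{\widehat B}^2\ge v^{\mathsf T}Sv\ge\mathsf{gap}\,\min_t\|v-tu_1\|_A^2\ge\mathsf{gap}\,\nu_-\|v\|_{\widehat B}^2 .$$

By continuity, the Hessian has bounds $\mu$ and $L$ near $u_1$ with $9\le L/\mu\lesssim\Lambda^2/\mathsf{gap}$. Under such bounds, [17, Section 3.2] gives the error factor $2(1-\frac12\sqrt{\mu/L})^m$ for all sufficiently close initial vectors. ∎

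## 7 Concluding remarks

On the model problem, the exponent $1/2$ is sharp for RAP and for the conjugate gradient benchmark. An eigensolver with access to the same three matrices has polylogarithmic cost. Hence no lower bound of the form $\kappa^\alpha$ with $\alpha>0$ holds for the problem itself.

Our proofs use exact solves and the regular geometry of the overlap. We make no claim for irregular subdomains, or for preconditioners that are only spectrally equivalent to $B$. We have not estimated the constants or run experiments, so we do not know at which ratio $H/\delta$ the gain begins. We also leave open whether the logarithms can be removed.

## Appendix A Instruments from Sobolev spaces

**Proposition 16** (Standard estimates [6, 12]). *For every fine element $K$ and $z\in H^2(K)$,*

$$|z-I_hz|_{1,K}\lesssim h|z|_{2,K}. \tag{A1}$$

*If $D$ is $\Omega$ or $\Omega_i$, and $z\in H_0^1(D)$ solves $\mathcal Lz=f\in L^2(D)$, then by convexity*

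$$|z|_{2,D}\lesssim\|f\|_D. \tag{A2}$$

*If $D$ is a box with sides $\asymp H$ or a coarse simplex, then*

$$H^{-2}\|z\|_D+H^{-1}|z|_{1,D}\lesssim|z|_{2,D}\qquad(z\in H^2(D)\cap H_0^1(D)), \tag{A3}$$

$$\|y\|_{\partial D}^2\lesssim t^{-1}\|y\|_D^2+t|y|_{1,D}^2\qquad(y\in H^1(D),\ 0<t\le H). \tag{A4}$$

The next lemma is a variant of the edge estimates of substructuring theory [21, Chapter 4].

**Lemma 17.** *Let $D$ be an axis-parallel box with sides $\asymp H$. Let $Z$ be an axis-parallel affine subspace of codimension two that meets $\overline D$, and let $r=\delta+\operatorname{dist}(\cdot,Z)$. For $w\in H^1(D)$ and $t\ge\delta$,*

$$\|w\|_{D\cap\{r\le t\}}\lesssim t\Lambda^{1/2}\|w\|_{*,D},\qquad\|w/r\|_D\lesssim\Lambda\|w\|_{*,D}.$$

*Proof.* Scale to $H=1$. In two dimensions, $\|w\|_{L^p(D)}\lesssim\sqrt p\,\|w\|_{*,D}$ for $p\ge2$ [13]. By Hölder's inequality, the first left-hand side is at most $Ct^{1-2/p}\sqrt p\,\|w\|_{*,D}$. Taking $p=2\Lambda$ gives $t^{-2/p}\le e$.

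In three dimensions, integrate the squared estimate over the planes orthogonal to $Z$. The second bound follows by summing the squared first bound over $\mathcal O(\Lambda)$ dyadic values of $t$. ∎

**Definition 18 (Face cutoff).** Let $D$ be a core or a coarse simplex, and let $F$ be one of its faces. Let $s$ be the nonnegative affine function that vanishes on $F$, and let $s_l$ be those that vanish on the other faces. For a core they are the distances to the faces. For a simplex they are $H$ times the barycentric coordinates.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$\theta_F=\prod_l\chi\Bigl(\frac{s_l}{s+\delta}\Bigr),\qquad r_l=\delta+s+s_l,\qquad Z_l=D\cap\{s+\delta\le s_l\le2(s+\delta)\}.$$

The function $\theta_F$ vanishes wherever some $s_l\le\delta$. On $F$ it equals one wherever all $s_l\ge2\delta$. The chain rule gives

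$$|\nabla^j\theta_F|\lesssim\sum_lr_l^{-j}\mathbf 1_{Z_l},\qquad j=1,2. \tag{A5}$$

## Appendix B Proofs of some technical results

### B.1 Proof of Lemma 3

We construct approximate eigenvectors. Since $h\le\delta$ is small, the discrete eigenvalues satisfy $\lambda_1\le3\pi^2$ and $\lambda_2\ge5\pi^2$. We may also assume $\delta\le H/8$.

In Example 2, $a(u,v)=\sum Du\,Dv$, where $D$ is the difference along a horizontal or vertical mesh edge. Let $\mathcal A$ be the associated five-point stencil. Choose coordinates $(s,s')$ such that two neighboring squares are $Q_1=(-H,0)\times(0,H)$ and $Q_2=(0,H)^2$.

*Modes on the infinite grid.* Let $C_0/H\le k\le1/\delta$, where $C_0$ is a large constant. Put $t=1-e^{-2k\delta}$. Define $\omega$ by $\sin(\omega h/2)=\sinh(kh/2)$ with $kh\le\omega h<\pi/2$, and let

$$f_\pm=e^{-k|s\mp\delta|}\cos\omega s' .$$

Then $\mathcal Af_\pm$ equals $2\sinh(kh)\cos\omega s'$ on the line $s=\pm\delta$ and vanishes elsewhere. Put

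$$f=f_++f_-,\qquad f_1=f_--(1-t)f_+,\qquad f_2=f_+-(1-t)f_- .$$

We have $f_1=0$ for $s\ge\delta$ and $f_2=0$ for $s\le-\delta$. Moreover $f_1+f_2=tf$ and $|f_i|\le t|f|$.

*Localization.* Let $\varphi=b_0(s/H)\,b(s'/H)$. Here $b_0\in C_c^\infty(-\frac12,\frac12)$ is fixed and equals one on $[-\frac14,\frac14]$. The function $b$ is an $L^2$-unit element of a fixed four-dimensional subspace of $C_c^\infty(\frac14,\frac34)$. Define $x\in V_h$ by

$$a(x,v)=\ell(v):=\sum_{\text{nodes}}\varphi\,(\mathcal Af)\,v .$$

Choose $b$ so that $\ell(1)=\ell(s')=\ell(u_1)=0$.

The functional $\ell$ has equal densities on the two segments $\{\pm\delta\}\times(H/4,3H/4)$. Coarse functions are affine on each segment, and no subdomain other than $\Omega_1$ and $\Omega_2$ meets them. Hence $Px=P_1x+P_2x$.

Let $w=I_h(\varphi f)$ and $w_i=I_h(\varphi f_i)\in V_i$. With a bar denoting the average over the endpoints of an edge, summation by parts gives

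$$a(w,v)=\ell(v)+2\sum_{\text{edges}}D\varphi\,\bar f\,Dv-\sum_{\text{nodes}}(\mathcal A\varphi)fv .$$

For $v\in V_i$, the same identity holds with $w_i,f_i$ in place of $w,f$.

We have $|D\varphi|\lesssim h/H$ and $|\mathcal A\varphi|\lesssim h^2/H^2$. Also $h^2\sum f^2\lesssim H/k$, where the sum runs over the nodes of the two squares. In the identity for $w$, we may subtract from $v$ its mean over the two squares, because $\ell(1)=0$. The Poincaré and Friedrichs inequalities then give

$$\|x-w\|_A\lesssim(kH)^{-1/2},\qquad\|P_ix-w_i\|_A\lesssim t(kH)^{-1/2}.$$

Summation by parts also gives $h\sum_{s'}b(s'/H)^2\cos^2\omega s'=H/2+\mathcal O(1/k)$. The horizontal edges with $\delta\le s\le H/4$ therefore contribute at least $ckH$ to $\|w\|_A^2$. For large $C_0$ we obtain

$$\|x\|_A\gtrsim(kH)^{1/2},\qquad\|x\|\lesssim\|w\|+\|x-w\|_A\lesssim(kH)^{-1/2}.$$

Since $w_1+w_2=tw$ and $t\le2k\delta$, it follows that

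$$\|Px-tx\|_A+t\|x\|\lesssim(\delta/H)\|x\|_A .$$

So $P$ has an eigenvalue within $C\delta/H$ of $t$.

*Passage to $W$.* Since $a(x,u_1)=0$, there is $\tilde x$ with $S\tilde x=Ax$. Expansion in the eigenvectors of $(A,M)$ gives

$$\|\tilde x\|_S\ge\|x\|_A,\qquad\|\tilde x-x\|_S^2\le\frac{\lambda_1^2}{\lambda_2-\lambda_1}\|x\|^2 .$$

Since $W\tilde x=Px$, we obtain $\|W\tilde x-t\tilde x\|_S\lesssim(\delta/H)\|\tilde x\|_S$. The operator $W$ is $S$-self-adjoint and positive definite on $V_h/\operatorname{span}\{u_1\}$. It therefore has a positive eigenvalue within $C\delta/H$ of $t$.

As $k$ varies, $t$ covers $[2C_0\delta/H,1/2]$. Enlarging $C$ covers the rest of $[0,1/2]$. ∎

### B.2 Proof of Corollary 5

Write each iterate as the normalization of $u_1+\tau z$, with $z$ $B$-orthogonal to $u_1$. Start from $z=e$, with weights satisfying (4).

As $\tau\to0$, the following limits hold uniformly for bounded $z$. The exponential and logarithm become affine operations. The gradient divided by $\tau$ tends to a fixed multiple of $Wz$. The quantity $\tau^{-2}(\mathsf{Rq}-\lambda_1)$ tends to a fixed positive multiple of $\|z\|_S^2$.

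The coordinates of $x_j$ stay bounded, because $\mathsf{Rq}(x_j)\le\mathsf{Rq}(x_0)$. Hence the coordinates of the iterates converge to the solution of the following recurrence. Starting from $\bar x_0=\bar v_0=e$,

$$p_j=\bar v_j-\bar x_j,\qquad\bar y_j=\bar x_j+\alpha_1p_j,\qquad d_j=W\bar y_j,$$

$$\bar v_{j+1}=\bar x_j+\alpha_2'p_j-\alpha_3'd_j,\qquad\bar x_{j+1}=\operatorname*{arg\,min}_{z\in\bar x_j+\operatorname{span}\{p_j,d_j\}}\|z\|_S,$$

with constants $\alpha_2',\alpha_3'$. This convergence requires the search spaces not to lose dimension in the limit. It suffices that $p_j$ and $d_j$ be linearly independent for $1\le j<m$. For $j=0$ we have $y_0=x_0$ exactly and $d_0\ne0$.

To ensure independence, regard the moments $\mu_l=e^{\mathsf T}SW^le$ as indeterminates. We claim that $\bar x_j$, $\bar y_j$ and, for $j\ge1$, $p_j$ are polynomials in $W$ of exact degree $j$ applied to $e$. We claim further that their coefficients are rational in $\mu_0,\dots,\mu_{2j}$, and that $\bar x_j^{\mathsf T}Sp_j=0$.

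This holds for $j=0$. If it holds for $j$, let $d_j^\perp$ be the $S$-orthogonalization of $d_j$ against $p_j$, with $d_0^\perp=d_0$. Then

$$\bar x_{j+1}=\bar x_j-\frac{\bar x_j^{\mathsf T}Sd_j}{\|d_j^\perp\|_S^2}\,d_j^\perp .$$

The numerator is a nonconstant affine function of $\mu_{2j+1}$ and does not involve $\mu_{2j+2}$. The denominator is a nonconstant affine function of $\mu_{2j+2}$. So the coefficient of degree $j+1$ in $\bar x_{j+1}$ depends on $\mu_{2j+2}$, while that in $\bar v_{j+1}$ does not.

As $\alpha_1\ne1$, the vectors $\bar x_{j+1}$, $p_{j+1}$ and $\bar y_{j+1}$ all have exact degree $j+1$. The orthogonality persists because $p_{j+1}\in\operatorname{span}\{p_j,d_j\}$. This proves the claim.

By Lemma 3, the number $n$ of distinct positive eigenvalues is $\gtrsim H/\delta$, so $n>2m$ for small $\delta/H$. The Vandermonde map from the weights to $(\mu_0,\dots,\mu_{2m})$ is then onto. We can therefore choose weights in the open set (4) at which all these rational functions are defined and the leading coefficients are nonzero.

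For this choice, $p_j$ and $d_j$ are independent because their degrees differ. Moreover $\bar x_m=p(W)e$ with $\deg p\le m$ and $p(0)=1$. The corollary follows from (3) for all small $\tau>0$. ∎

### B.3 Proof of Lemma 11

For $\phi\in V_0$, define

$$[\phi]^2=\|\phi\|_A^2+H^{d-2}\sum_\sigma|j_\sigma|^2,$$

where $j_\sigma$ is the jump of $\nabla\phi$ across the interior coarse face $\sigma$. We first prove

$$\|g(P_L)\phi\|_A\lesssim\delta\Lambda^{1/2}[\phi]. \tag{9}$$

For each $\sigma$, choose an adjacent coarse simplex $K_\sigma$, and use Definition 18 for $(K_\sigma,\sigma)$. Orient the jump as the value on $K_\sigma$ minus the value on the other side. Then $j_\sigma=c_\sigma\nabla s$ with $|c_\sigma|\asymp|j_\sigma|$.

Let $\zeta_\sigma=c_\sigma s\,\theta_\sigma$ on $K_\sigma$, extended by zero. It vanishes on $\sigma$ and near the other faces of $K_\sigma$. By (A5),

$$|\zeta_\sigma|_{2,K_\sigma}^2\lesssim c_\sigma^2\sum_l\int_{K_\sigma}r_l^{-2}\lesssim c_\sigma^2H^{d-2}\Lambda .$$

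Let $Q_i$ be the cube containing $K_\sigma$. There are two cases.

- If $\sigma\subset\partial Q_i$, then $\zeta_\sigma\in H^2(Q_i)\cap H_0^1(Q_i)$, and Lemma 6 applies.
- Otherwise, each face of $Q_i$ is at distance $H$ from some vertex of $\sigma$. On $K_\sigma$, the distance to that face is thus at least one of the functions $s_l$. All $s_l$ exceed $\delta$ where $\zeta_\sigma\ne0$. Hence $I_h\zeta_\sigma\in V_C$ and $g(P_L)I_h\zeta_\sigma=0$.

Together these give $\|g(P_L)\sum_\sigma I_h\zeta_\sigma\|_A\lesssim\delta\Lambda^{1/2}[\phi]$.

It remains to treat $I_h\psi$, where $\psi=\phi-\sum_\sigma\zeta_\sigma$. The function $\psi$ is smooth on each coarse simplex $K$, and $\sum_K\|\mathcal L\psi\|_K^2\lesssim\Lambda[\phi]^2$. The jump of $\nabla\psi$ across $\sigma$ is $(1-\theta_\sigma)j_\sigma$, which is supported on a subset of measure $\mathcal O(\delta H^{d-2})$.

Apply Green's formula on each coarse simplex, (A4) with $t=\delta$, and (A1). For all $y\in V_h$, this gives

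$$|a(I_h\psi,y)|\lesssim\Lambda^{1/2}[\phi]\bigl(\|y\|+\delta\|y\|_A\bigr).$$

Taking $y=g(P_L)v$ and using Proposition 7, we obtain $\|g(P_L)I_h\psi\|_A\lesssim\delta\Lambda^{1/2}[\phi]$. This proves (9).

Since $[\phi]\lesssim H^{-1}\|\phi\|_A$, it follows that $\|g(P_L)P_0\|_A\lesssim\epsilon$. The first assertion follows by taking adjoints.

For the second, let $f\in V_h$ and $\phi=P_0A^{-1}Mf$, and let $z\in H_0^1(\Omega)$ solve $\mathcal Lz=f$. Then $\phi$ is the coarse Galerkin approximation of $z$, and $\nabla z$ has no jumps. By (A4) and (A2),

$$[\phi]\lesssim\|\phi\|_A+H^{-1}|\phi-z|_1+|z|_2\lesssim\|f\|.$$

Hence (9) gives

$$\langle P_0g(P_L)v,f\rangle=a\bigl(v,g(P_L)\phi\bigr)\lesssim H\epsilon\|v\|_A\|f\|.\qquad∎$$
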